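# Diversity Order of the SECSI Framework for the Approximate CP Decomposition of 3-D Tensors with Gaussian Factor Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SECSI framework computes six estimates of each factor matrix of a Canonical Polyadic (CP) decomposition and keeps one of them. Selection schemes are usually compared by simulating the distribution of the error over random tensors. We determine the best tail exponent of this distribution that any scheme can achieve at high SNR, which we call the diversity order of the framework. For rank $d$, dimensions $d\le M_1\le M_2\le M_3$, Gaussian factors, and $m_r=M_r-d+1$, it equals
$$\min\{M_1-1,\ m_1+m_2,\ (m_1+m_2+m_3)/2\}.$$
Performance Analysis based Selection (PAS) attains this order if it also selects the pivot slices, and with any pivots if $d\le4$. In contrast, the exhaustive best matching scheme has order at most $(M_1+M_2-d)/2$, so minimizing the reconstruction error is provably inferior to PAS in many formats. We also identify the formats in which SECSI has the same tail exponent as the Cramér–Rao bound, leaving only $3\times3\times3$ tensors of rank three aside.

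**Index Terms:** CP decomposition, joint eigenvalue decomposition, perturbation analysis, diversity order.

## I. Introduction

The SEmi-algebraic framework for CP decompositions via SImultaneous matrix diagonalization (SECSI) of Roemer and Haardt [2] turns a noisy 3-D tensor into six joint eigenvalue decomposition (JEVD) problems. The best matching (BM) scheme combines the resulting estimates in all 216 ways and keeps the combination with the smallest reconstruction error. The cheaper REC-PS scheme applies the same criterion to the six JEVD solutions only.

Cheema *et al.* [1] derived the first-order error of every estimate and proposed PAS, which keeps the estimates with the smallest predicted error. They compared the schemes through the complementary cumulative distribution function (CCDF) of the error over random tensors. In their experiments PAS outperformed even the exhaustive search. This raises a question: what are the slopes of these curves, and how much reliability can selection provide?

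Earlier analyses do not answer it. The perturbation results in [1], [3], [4] and the Cramér–Rao bounds (CRBs) in [5] concern a fixed tensor. For Gaussian factors, Breiding and Vannieuwenhoven [6] showed that nearly parallel columns make the $(M_1-1)$-th moment of the CP condition number infinite. Beltrán, Breiding, and Vannieuwenhoven [7] bounded its CCDF from below and proved that algorithms based on two slices are unstable. These probabilistic bounds are one-sided, and they concern the decomposition problem rather than a choice among estimates. To our knowledge, no matching tail bounds are known for SECSI.

In this work we obtain such bounds. The term $M_1-1$ comes from the obstruction in [6]. The other two terms arise because each JEVD inverts two of the three factor matrices. Selection can avoid one nearly singular factor, but not two or three. We also show that the reconstruction error favors estimates whose error is large but nearly invisible in the tensor. The name *diversity order* is borrowed from wireless communications [8].

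Section II gives the data model, and Section III bounds the first-order errors. Section IV derives the diversity order. Section V treats the reconstruction error criterion, and Section VI compares SECSI with the CRB. Section VII evaluates the results for the scenarios of [1], and Section VIII concludes the paper.

*Notation:* The symbols $\circ$, $\diamond$, and $^+$ denote the outer product, the Khatri–Rao product, and the pseudo-inverse. Norms are Euclidean (Frobenius) norms. A matrix $A$ has columns $a_j$, and $P_A$ is the orthogonal projector onto its range. The $i$-th row $a^i$ of $A^+$ is regarded as a linear form, so $a^i(a_j)$ is $1$ for $i=j$ and $0$ otherwise. We write $\mathcal N(f,g,h)$ for the contraction of a tensor with three linear forms, and an empty slot yields a vector. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on dimensions, exponents, and fixed reference matrices.

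## II. Data Model

Let $\beta=1$ for real data and $\beta=2$ for complex data. We observe
$$\mathcal X=\sum_{j=1}^d f^{(1)}_j\circ f^{(2)}_j\circ f^{(3)}_j+\sigma\mathcal N,\qquad 2\le d\le M_1\le M_2\le M_3 .$$
The entries of the $M_r\times d$ matrices $F^{(r)}$ and of $\mathcal N$ are independent standard Gaussian variables, circular if $\beta=2$. We put $m_r=M_r-d+1$. The letters $A,B,C$ denote the three factor matrices in any order.

After a truncated higher-order SVD (HOSVD), SECSI slices the tensor along the mode of one factor $C$. It then multiplies the slices by the inverse of a *pivot* slice $p$. In [1], [2] the pivot is the slice with the smallest condition number.

The right-hand JEVD gives an *eigenvector estimate* of $A$ and an *eigenvalue estimate* of $C$, from which a *least squares (LS) estimate* of $B$ is fitted. The left-hand JEVD exchanges $A$ and $B$. Each such triple is a *paired solution*. As in [1], [3], the JEVD minimizes the sum of the squared off-diagonal entries, linearized at the noiseless solution.

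Up to column order and scaling, an estimate of $F$ is $F+\sigma\Delta F+O(\sigma^2)$, with $\Delta F$ linear in $\mathcal N$. By [1, Theorem 1], its relative error after optimal column scaling is $\sigma\xi(\Delta F)$ to first order, where
$$\xi(\Delta F)^2=\|F\|^{-2}\sum_j\|(I-P_{f_j})\Delta f_j\|^2 .$$
We call $G=(\mathbb E_{\mathcal N}\,\xi(\Delta F)^2)^{1/2}$ the *gain* of the estimate. It is the Frobenius norm of a linear map. Therefore
$$\xi(\Delta F)\le G\|\mathcal N\|,\qquad G\asymp\max_{\|\mathcal N\|=1}\xi(\Delta F),\qquad \mathbb P_{\mathcal N}\{\xi(\Delta F)\le\eta G\}\lesssim\eta. \tag{1}$$

A *selection scheme* picks one estimate per factor, from any mode, side, and pivot. It may use the true factors and the noise. Its total error is $\xi=(\sum_r\xi(\Delta F^{(r)})^2)^{1/2}$, and its *diversity order* is
$$\delta=\liminf_{t\to\infty}\frac{-\log\mathbb P\{\xi>t\}}{\beta\log t}.$$
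Thus we first let $\sigma\to0$ and then examine the tail. The CCDF of the total squared error, which is plotted in [1], has slope $-\beta\delta/2$ on logarithmic axes.

In this limit, PAS picks an estimate of smallest gain for each factor. With $\theta=(\Delta A,\Delta B,\Delta C)$ and
$$J\theta=\sum_j(\Delta a_j\circ b_j\circ c_j+a_j\circ\Delta b_j\circ c_j+a_j\circ b_j\circ\Delta c_j),$$
BM and REC-PS minimize $\|\mathcal N-J\theta\|$ over their candidates. The amplitudes of the rank-one terms may be refitted.

## III. First-Order Perturbation Analysis

### A. Perturbation of the Factor Matrix Estimates

We first rewrite the expressions of [1] in the coordinates given by the factors. Slice along $C$ with pivot $p$, and put
$$n_{ij}=P_C\,\mathcal N(a^i,b^j,\cdot),\qquad \lambda_i=c_i/c_i(p),\qquad \lambda_{ij}=\lambda_j-\lambda_i .$$
For $i\ne j$, define
$$w_{ij}(x)=\frac{\lambda_{ij}^{\mathrm H}(x-x(p)\lambda_i)}{c_j(p)\|\lambda_{ij}\|^2},\qquad \rho_{ij}(x)=x-w_{ij}(x)c_j-w_{ji}(x)c_i .$$
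Substitution gives
$$w_{ij}(c_i)=0,\qquad w_{ij}(c_j)=1,\qquad \rho_{ij}(x)=(I-P_{\lambda_{ij}})(x-x(p)\lambda_i). \tag{2}$$
Hence $\rho_{ij}$ vanishes on $\mathrm{span}(c_i,c_j)$. Its operator norm is at most $1+\|\lambda_i\|$, even if $c_i$ and $c_j$ are nearly parallel.

Let $A^\perp=(I-P_A)[\mathcal N]_{(A)}(B\diamond C)^{+\mathrm T}$, where $[\mathcal N]_{(A)}$ is the unfolding along the mode of $A$. Define $B^\perp$ and $C^\perp$ likewise.

**Lemma 1.** *Up to column scaling, the eigenvector estimates of $A,B$ and the eigenvalue estimate of $C$ have the errors*
$$\Delta a_j=a_j^\perp+\sum_{i\ne j}w_{ij}(n_{ij})a_i,\qquad \Delta b_j=b_j^\perp+\sum_{i\ne j}w_{ij}(n_{ji})b_i,\qquad \Delta c_j=c_j^\perp+n_{jj}. \tag{3}$$
*Their residual is*
$$\mathcal R=\mathcal N-J(\Delta A,\Delta B,\Delta C)=\mathcal R_0+\sum_{i\ne j}a_i\circ b_j\circ\rho_{ij}(n_{ij}),\qquad \|\mathcal R_0\|\le\|\mathcal N\|. \tag{4}$$
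*The LS estimate of $A$ has the error $\Delta A+[\mathcal R]_{(A)}(B\diamond C)^{+\mathrm T}$, and similarly for $B$. Both paired solutions have a residual of norm at most $\|\mathcal R\|$. If all fibers of $\mathcal N$ lie in the ranges of the respective factors, then $A^\perp,B^\perp,C^\perp$, and $\mathcal R_0$ vanish.*

*Proof:* See Appendix A.

### B. Upper Bounds on the Gains

For a factor $F$, let $s_F$ be its smallest singular value, and let $P_{ij}$ project onto $\mathrm{span}(f_i,f_j)$. With the standard basis vector $e_p$, define
$$h_F=\min_{i\ne j}\mathrm{dist}(f_j,\mathrm{span}f_i),\qquad \pi_F(p)=\min_{i\ne j}\|P_{ij}e_p\| .$$
The quantity $\pi_F(p)$ measures the quality of the pivot.

**Lemma 2.** *When slicing along $C$, the eigenvalue estimate has gain $G\lesssim(s_As_Bh_C)^{-1}$. The eigenvector estimates have gain $G\lesssim(s_As_Bh_C\,\pi_C(p))^{-1}$.*

*Proof:* Since $\lambda_{ij}(p)=0$ and $\lambda_i(p)=1$, the linear form in the numerator of $w_{ij}$ has squared norm
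$$\|\lambda_{ij}\|^2+|\lambda_{ij}^{\mathrm H}\lambda_i|^2\le\|\lambda_{ij}\|^2\|\lambda_i\|^2 .$$
On $\mathrm{span}(c_i,c_j)$, the form $x\mapsto x(p)$ vanishes at $\lambda_{ij}$ and equals one at $\lambda_i$. Hence $\mathrm{dist}(\lambda_i,\mathrm{span}\,\lambda_{ij})=1/\|P_{ij}e_p\|$. Computing the area spanned by $\lambda_i$ and $\lambda_{ij}$ in two ways gives
$$\frac{\|\lambda_i\|\,\mathrm{dist}(c_j,\mathrm{span}\,c_i)}{|c_j(p)|}=\frac{\|\lambda_{ij}\|}{\|P_{ij}e_p\|}.$$
It follows that $\|w_{ij}\|\le(h_C\pi_C(p))^{-1}$.

For $\|\mathcal N\|=1$, both $\|n_{ij}\|$ and $\|C^\perp\|$ are at most $(s_As_B)^{-1}$. Moreover, $\|A^\perp\|\le(s_Bh_C)^{-1}$, because $s_{B\diamond C}\ge s_B\min_j\|c_j\|$. Insert these bounds into (3), and use $\|A\|\ge s_A$ and $\|C\|\ge h_C$. The case of $B$ is symmetric. ∎

### C. Lower Bounds on the Gains

Consider a matrix without zero entries whose columns $f_2,\dots,f_d$ are linearly independent. We call it a *triangle* if $f_1+f_2+f_3=0$, and a *twin* if $f_1=f_2$. Near a twin we write
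$$f_2=\mu f_1+z,\qquad z\perp f_1,$$
so that $\mu$ is close to $1$ and $z$ is small.

**Lemma 3.** *The following statements hold for every pivot and all full-rank $(A,B,C)$ in a neighborhood of $(A_0,B_0,C_0)$.*

1. *Let $A_0,C_0$ be triangles and $B_0$ a triangle or a twin. When slicing along $C$, the eigenvector and LS estimates of $A$ and the eigenvalue estimate of $C$ have $G\gtrsim(s_As_B)^{-1}$.*
2. *Let $A_0,B_0$ be triangles and $C_0$ a twin. When slicing along $C$, the eigenvector and LS estimates of $B$ have $G\gtrsim(s_B\|z\|)^{-1}$.*
3. *Let $A_0,B_0$ have full column rank and let $C_0$ be a twin. Every SECSI estimate of $A$, and also the maximum likelihood (ML) estimate, has $G\gtrsim\|z\|^{-1}$.*

*Proof:* See Appendix B.

## IV. Closed-Form Diversity Order

### A. Preliminary Results

Let $F$ be an $M\times d$ Gaussian matrix and let $\epsilon$ be small. For a neighborhood $U$ of a triangle or a twin, respectively,
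$$\mathbb P\{F\in U,\ s_F\asymp\epsilon\}\gtrsim\epsilon^{\beta(M-d+1)},\qquad \mathbb P\{F\in U,\ \|z\|\le\epsilon\}\gtrsim\epsilon^{\beta(M-1)}. \tag{5}$$
For the first bound, condition on $f_2,\dots,f_d$. The component of $f_1$ orthogonal to them is Gaussian in dimension $M-d+1$, and in $U$ its norm is comparable to $s_F$. For the second bound, condition on $f_1$ and apply the same argument to $z$.

Let $\tau_k(F)$ be the minimum of the smallest singular values of all $k$-column submatrices. Then $\tau_d=s_F$ and $\tau_2\le h_F$.

**Lemma 4.** *If $\alpha_k\ge0$ and $\sum_{k\ge l}\alpha_k<\beta(M-l+1)$ for $l=2,\dots,d$, then*
$$\mathbb E\prod_{k=2}^d\tau_k(F)^{-\alpha_k}<\infty .$$
*Moreover, uniformly in the Gram matrix $F^{\mathrm H}F$,*
$$\mathbb E\big[(\min_p\pi_F(p))^{-b}\mid F^{\mathrm H}F\big]\lesssim1\quad\text{for }0\le b<2\beta,$$
$$\mathbb E\big[(\max_p\pi_F(p))^{-b}\mid F^{\mathrm H}F\big]\lesssim1\quad\text{for }0\le b<\beta(M-1).$$

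*Proof:* See Appendix C.

### B. Diversity Order of the Framework

**Theorem 1.** *Let*
$$\delta^\star=\min\Big\{M_1-1,\ m_1+m_2,\ \frac{m_1+m_2+m_3}{2}\Big\}.$$

*(a) Every selection scheme satisfies $\mathbb P\{\xi>t\}\gtrsim t^{-\beta\delta^\star}$ for large $t$.*

*(b) PAS has $\delta=\delta^\star$ if it also selects the pivots. It suffices to use the pivot that maximizes $\pi_{F^{(r)}}(p)$ in each mode $r$.*

*(c) With an arbitrary pivot rule, PAS has $\delta\ge\min\{\delta^\star,m_1+2\}$. In particular, the PAS scheme of [1] has $\delta=\delta^\star$ whenever $d\le4$.*

*Proof of (a):* There are finitely many estimates. By (1), there is a constant $\eta_0>0$ such that, for any given factors,
$$\mathbb P_{\mathcal N}\{\xi(\Delta F)\ge\eta_0G\text{ for all estimates}\}\ge3/4 . \tag{6}$$
It therefore suffices to find events on which all estimates of one factor have a large gain. We write $s_r$ for $s_{F^{(r)}}$ and use (5).

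First, let $F^{(1)}$ be near a twin with $\|z\|\le\epsilon$, and let the other factors be near fixed full-rank matrices. This has probability $\gtrsim\epsilon^{\beta(M_1-1)}$. By Lemma 3(3), all estimates of $F^{(2)}$ have $G\gtrsim\epsilon^{-1}$. This settles $d=2$, where $\delta^\star=M_1-1$.

For $d\ge3$, let all three factors be near triangles. Apply Lemma 3(1) to all orderings of the factors. Every estimate then has $G\gtrsim(s_rs_{r'})^{-1}$ for some $r\ne r'$. This gives two more events.

- If $s_1\asymp s_2\asymp\epsilon$, all gains are $\gtrsim\epsilon^{-1}$. The probability is $\gtrsim\epsilon^{\beta(m_1+m_2)}$.
- If $s_1\asymp s_2\asymp s_3\asymp\epsilon$, all gains are $\gtrsim\epsilon^{-2}$. The probability is $\gtrsim\epsilon^{\beta(m_1+m_2+m_3)}$.

Choosing $\epsilon\asymp t^{-1}$ for the first two events and $\epsilon\asymp t^{-1/2}$ for the third proves (a).

*Proof of (b) and (c):* Fix $0<q<\beta\delta^\star$ and put $\omega_n^0=\max\{0,1-\beta m_n/q\}$ for $n=1,2,3$. Then $\sum_n\omega_n^0<1$. Indeed, this is obvious if at most one term is positive. For two positive terms it follows from $q<\beta(m_1+m_2)$, and for three from $2q<\beta(m_1+m_2+m_3)$.

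Fix a factor $F^{(r)}$. Choose $\omega_n$ slightly above $\omega^0_n$ for $n\ne r$, and choose $\omega_r$ so that $\sum_n\omega_n=1$. Then $\omega_n>\omega_n^0$ for all $n$, and so
$$q(1-\omega_n)<\beta m_n,\qquad q<\beta(M_n-1). \tag{7}$$

The candidates for $F^{(r)}$ include the eigenvalue estimate from mode $r$ and the eigenvector estimates from the other two modes. Their smallest gain $G_r$ is at most their weighted geometric mean. By Lemma 2,
$$G_r^q\lesssim\prod_{n=1}^3 s_n^{-q(1-\omega_n)}h_n^{-q\omega_n}\prod_{n\ne r}\pi_n^{-q\omega_n}, \tag{8}$$
where $h_n=h_{F^{(n)}}$ and $\pi_n$ is the quality of the pivot used in mode $n$. The pivot of mode $r$ does not appear.

The three factors are independent, and $s_n,h_n$ depend only on the Gram matrices. In case (b), $q\omega_n<\beta(M_n-1)$, so Lemma 4 bounds the conditional expectation of the pivot terms.

In case (c), also assume $q<\beta(m_1+2)$. Then $q\omega_n^0<2\beta$, so we can arrange $q\omega_n<2\beta$ for $n\ne r$. Lemma 4 then bounds the pivot terms even for the worst pivots.

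In both cases, the remaining terms of (8) are integrable by (7) and Lemma 4. Hence $\mathbb E\,\xi^q<\infty$ by (1), and Markov's inequality gives $\delta\ge q/\beta$. Finally, if $d\le4$, then $\delta^\star\le M_1-1=m_1+d-2\le m_1+2$. ∎

## V. Selection Based on the Reconstruction Error

**Theorem 2.** *Let $d\ge3$. For every pivot rule, BM and REC-PS have*
$$\delta\le\frac{M_1+M_2-d}{2}.$$
*Choosing among the six estimates at random (DUMMYR in [1]) gives $\delta\le m_1$.*

*Proof:* For the random choice, let all factors be near triangles, with $s_1\asymp\epsilon$. By Lemma 3(1), an estimate of gain $\gtrsim\epsilon^{-1}$ is chosen with probability bounded below. Now (5) and (6) give the claim.

For the first statement, take $C=F^{(1)}$, $B=F^{(2)}$, and $A=F^{(3)}$. Let $K$ be a large constant, to be fixed below. The implied constants do not depend on $K$. For small $K\epsilon$, consider the event that

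- $A$ is near a triangle, with $s_A\gtrsim1$;
- $B$ is near a triangle, with $s_B\asymp K\epsilon$;
- $C$ is near a twin, with $\|z\|\le\epsilon$.

By (5), its probability is $\gtrsim\epsilon^{\beta(M_1-1+m_2)}=\epsilon^{\beta(M_1+M_2-d)}$.

On this event, all eigenvector and LS estimates of $B$ have $G\gtrsim(K\epsilon^2)^{-1}$. For slicing along $C$ this is Lemma 3(2). For slicing along $A$ it is Lemma 3(1) applied to the ordering $(B,C,A)$, since $s_C\le\|z\|$. Only the eigenvalue estimate of $B$ remains, and we show that it is rejected.

By (2) and (4), the paired solutions obtained by slicing along $C$ have residuals of norm $\lesssim\|\mathcal N\|/(K\epsilon)$. They are candidates of both schemes. Hence the selected triple $\theta$ satisfies $\|J\theta\|\lesssim\|\mathcal N\|/(K\epsilon)$.

Since $d\ge3$, there is a unit form $f=fP_B$ with $f(b_1)=f(b_2)=0$. There is also a form $g$ with $g(c_1)=1$, $g(c_j)=0$ for $j\ge3$, and $\|g\|\lesssim1$. Because $f(b_j)g(c_j)=0$ for all $j$, we have $(J\theta)(a^1,f,g)=f(\Delta b_1)$. Therefore
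$$|f(\Delta b_1)|\lesssim\|\mathcal N\|/(K\epsilon). \tag{9}$$

For the eigenvalue estimate of $B$, (3) gives $f(\Delta b_1)=\mathcal N(a^1,f,c^1)$, regardless of column scaling. Since $c^1(z)=-\mu$, this Gaussian variable has standard deviation $\|a^1\|\|c^1\|\gtrsim\epsilon^{-1}$. For a large fixed $K$, it satisfies (9) with probability at most $1/4$.

Together with (6), this shows that $\xi\gtrsim(K\epsilon^2)^{-1}$ with conditional probability at least $1/2$. Taking $\epsilon$ proportional to $t^{-1/2}$ completes the proof. ∎

For $M\times M\times M$ tensors, the bound $M-d/2$ is strictly below $\delta^\star$ exactly when $3\le d<(M+3)/2$. In this range, the ratio of the CCDF of BM to that of PAS in Theorem 1(b) tends to infinity.

## VI. Comparison with the Cramér–Rao Bound

The first-order error of the ML estimator minimizes $\|\mathcal N-J\theta\|$ over all $\theta$, and it attains the CRB. Let $\delta_{\rm ML}$ be its diversity order.

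**Theorem 3.** *We have*
$$\min\Big\{M_1-1,\ \frac{d-1}{d+1}(m_1+m_2+m_3)\Big\}\le\delta_{\rm ML}\le M_1-1$$
*and $\delta_{\rm ML}\ge m_1+\lfloor(d-2)/3\rfloor$. Except possibly for $M_1=M_2=M_3=d=3$, some selection scheme attains $\delta_{\rm ML}$ if and only if $\delta^\star=M_1-1$.*

*Proof:* The bounds are proved in Appendix D. If $\delta^\star=M_1-1$, then $\delta_{\rm ML}=\delta^\star$. For $d=2$ the lower bound is already $M_1-1$, and for $d\ge3$ we have $(d-1)/(d+1)\ge1/2$.

If $\delta^\star<M_1-1$ and $d\ge4$, then $(d-1)/(d+1)>1/2$ gives $\delta_{\rm ML}>\delta^\star$. For $d\le3$, the inequality $\delta^\star<M_1-1$ occurs only in the excluded format. ∎

Apart from that format, SECSI therefore matches the CRB exponent for $M\times M\times M$ tensors exactly when $d\le(M+5)/3$.

The loss is severe for $d\times d\times d$ tensors. There $\delta^\star=3/2$ for all $d\ge3$, whereas $\delta_{\rm ML}$ grows linearly with $d$. For real data and $d\ge6$, Theorem 3 gives $\delta_{\rm ML}>2$. Thus the CRB has a finite average over the factors, while $\mathbb E\,\xi^2=\infty$ for every SECSI selection scheme.

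## VII. Evaluation for the Simulation Scenarios

The table lists the diversity orders for the scenarios of [1] in which all factors are Gaussian. The entries follow from Theorems 1–3 and hold for the original pivot rule. No new simulations are reported.

| Scenario in [1] | Size | $d$ | DUMMYR | BM, REC-PS | PAS | ML |
|---|---|---|---|---|---|---|
| I | $5\times5\times5$ | 4 | $\le2$ | $\le3$ | $3$ | $[3.6,\,4]$ |
| IV | $5\times5\times5$ | 3 | $\le3$ | $\le3.5$ | $4$ | $4$ |
| III, V | $3\times15\times70$ | 3 | $\le1$ | $\le2$ | $2$ | $2$ |

In [1], the advantage of PAS over BM was most visible in scenario IV and slight in scenario V. In scenario IV, we have shown that the two CCDFs have different slopes and that PAS has the slope of the CRB. In scenario V, our bounds do not separate the two schemes.

## VIII. Conclusions

We have determined the best diversity order of the SECSI framework and shown that selection by predicted error attains it. Selection by reconstruction error has a strictly heavier tail in a range of formats, even if the search is exhaustive. When the rank is close to all three dimensions and at least four, no selection scheme reaches the CRB exponent.

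All statements concern the first-order regime and $d\le M_1$. Three exact values remain open: the order of BM, the order of PAS with the original pivot rule when $\delta^\star>m_1+2$, and $\delta_{\rm ML}$ when the bounds of Theorem 3 differ.

## Appendix A: Proof of Lemma 1

Let $U_A$ be the noiseless HOSVD basis and $T_A=U_A^{\mathrm H}A$, and use the same notation for $B$ and $C$. The subspace perturbation in [1, Sec. III-A] gives $\Delta U_AT_A=A^\perp$, and likewise for $B$ and $C$. The core and slice perturbations in [1, Secs. III-A, III-B] then give
$$T_A^{-1}\hat S_kT_B^{-\mathrm T}=D_k+\sigma Z_k+O(\sigma^2),\qquad D_k=\mathrm{Diag}(C(k,:)).$$
Here $Z_k(i,j)=n_{ij}(k)$ for $i\ne j$, and $Z_k(j,j)=n_{jj}(k)+c_j^\perp(k)$.

Put $\Lambda_k=D_kD_p^{-1}$. In the basis $T_A(I+\sigma X)$, the matrix $\hat S_k\hat S_p^{-1}$ equals
$$\Lambda_k+\sigma\big[(Z_k-\Lambda_kZ_p)D_p^{-1}+\Lambda_kX-X\Lambda_k\big]+O(\sigma^2).$$
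Stacked over $k$, the off-diagonal entry $(i,j)$ of the bracket is
$$\frac{n_{ij}-n_{ij}(p)\lambda_i}{c_j(p)}-X(i,j)\lambda_{ij}.$$
The LS problem therefore decouples, and $X(i,j)=w_{ij}(n_{ij})$. The diagonal entries give $\Delta c_j=c_j^\perp+n_{jj}$ modulo $c_j$. Transposing the slices gives the left-hand JEVD, which proves (3).

The component of $\mathcal N$ with all fibers in the ranges of the factors is $\sum_{i,j}a_i\circ b_j\circ n_{ij}$. This tensor, $J(A^\perp,0,0)$, $J(0,B^\perp,0)$, and $J(0,0,C^\perp)$ are the orthogonal projections of $\mathcal N$ onto four mutually orthogonal subspaces. Let $\mathcal R_0$ be the remainder. Collecting the coefficients of $a_i\circ b_j$ gives (4).

To first order, the LS step minimizes $\|\mathcal N-J\theta\|$ over one factor with the other two fixed. This gives the remaining claims. ∎

## Appendix B: Proof of Lemma 3

The Khatri–Rao product of a triangle $C_0$ with a triangle or twin $B_0$ has full column rank. Indeed, suppose $\sum_jx_jb_j\circ c_j=0$ and substitute $c_1=-c_2-c_3$. We get $x_j=0$ for $j\ge4$ and $x_1b_1=x_2b_2=x_3b_3$. Since $b_1$ and $b_3$ are not parallel, $x=0$. Consequently, the pseudo-inverses in the LS steps of parts 1 and 2 are bounded near the reference point.

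Write $Au=s_Ax_A$ and $Bv=s_Bx_B$ with unit singular vectors. With suitable phases, $u$ and $v$ converge to null vectors at the reference point. These are $(1,1,1,0,\dots,0)/\sqrt3$ for a triangle and $(1,-1,0,\dots,0)/\sqrt2$ for a twin. All limits below are taken as $(A,B,C)\to(A_0,B_0,C_0)$. By (1), one test tensor suffices for each part.

*Part 1.* Take $\mathcal N=x_A\circ x_B\circ c_2$, so that $n_{ij}=u_iv_jc_2/(s_As_B)$. The forms $w_{ij}$ are continuous at $C_0$. There, (2) gives $w_{21}(c_2)=0$ and $w_{31}(c_2)=w_{31}(-c_1-c_3)=-1$. By (3),
$$s_As_B\,\Delta a_1\to-v_1u_3\,a_3,\qquad s_As_B\,\Delta c_1\to u_1v_1\,c_2 .$$
These limits are not parallel to $a_1$ and $c_1$, respectively.

In the limit, $u_iv_j\ne0$ only for $i,j\le3$. For such $i\ne j$, we have $c_2\in\mathrm{span}(c_i,c_j)$ and hence $\rho_{ij}(c_2)=0$. Thus $s_As_B\mathcal R\to0$, and the LS estimate of $A$ has the same limit as the eigenvector estimate.

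*Part 2.* Take $\mathcal N=a_1\circ x_B\circ z/\|z\|$. Then $n_{1j}=v_jz/(s_B\|z\|)$, and $n_{ij}=0$ for $i\ne1$. By (2), $w_{21}(z)=-\mu$, while the forms $w_{i1}$ with $i\ge3$ stay bounded. Therefore
$$s_B\|z\|\,\Delta b_1=\sum_{i\ne1}v_iw_{i1}(z)b_i\to-v_2b_2,$$
which is not parallel to $b_1$. All $\rho_{ij}$ are bounded, so $s_B\|z\|\mathcal R\to0$. The LS estimate again has the same limit.

*Part 3.* Take $\mathcal N=a_1\circ b_2\circ z$. This equals $J\theta$ for $\Delta a_2=a_1$, $\Delta b_1=-\mu b_2$, and all other columns zero. The data are then within $O(\sigma^2)$ of a noiseless tensor whose factors are perturbed by $\sigma\theta$.

All estimators considered are exact on noiseless tensors, so each returns $\Delta a_2=a_1$ modulo $a_2$. Hence $\xi(\Delta A)\gtrsim1$, whereas $\|\mathcal N\|\lesssim\|z\|$. ∎

## Appendix C: Proof of Lemma 4

*Singular values.* Let $\mathrm{vol}(S)$ be the volume spanned by the columns indexed by $S$, and let $V_k=\min_{|S|=k}\mathrm{vol}(S)$. We have $\tau_k\ge V_k/\|F\|^{k-1}$, and $\|F\|$ has all moments. Since the hypotheses are strict inequalities, Hölder's inequality reduces the claim to $\mathbb E\prod_kV_k^{-\alpha_k}<\infty$.

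Choose $0<\gamma<\beta$ with $\sum_{k\ge l}\alpha_k\le\gamma(M-l+1)$ for all $l$. Starting at zero, place consecutive half-open intervals of lengths $\alpha_d/\gamma,\dots,\alpha_2/\gamma$. For $x\in[0,1)$ and $i\ge1$, let $k_i(x)$ be the index of the interval containing $i-1+x$, if there is one. Then $k_i(x)\le M-i+1$, and Jensen's inequality gives
$$\prod_kV_k^{-\alpha_k}\le\int_0^1\prod_iV_{k_i(x)}^{-\gamma}\,dx .$$
It thus suffices to bound $\mathbb E\prod_i\mathrm{vol}(S_i)^{-\gamma}$ for sets with $|S_i|\le M-i+1$.

Integrate over one column $f_j$ with the others fixed. If $j\in S_i$, then
$$\mathrm{vol}(S_i)=\mathrm{vol}(S_i\setminus\{j\})\,\mathrm{dist}(f_j,W_i),$$
where the subspace $W_i$ has codimension at least $i$. We can therefore choose orthonormal vectors $y_i\perp W_i$ in increasing order of $i$. Then $\mathrm{dist}(f_j,W_i)\ge|y_i^{\mathrm H}f_j|$.

The variables $y_i^{\mathrm H}f_j$ are independent standard Gaussians, whose moduli have finite moments of order $-\gamma$. So the integration removes $j$ from every set, at the cost of a constant. Repeating this for all columns proves the claim.

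*Pivots.* Write $F=QR$, where $Q$ is a Haar-distributed $M\times M$ orthogonal or unitary matrix independent of $R$, and $R$ is determined by $F^{\mathrm H}F$. The vectors $q_p=Q^{\mathrm H}e_p$ form a Haar basis. Given $R$, the quantity $\|P_{ij}e_p\|$ is the norm of the projection of $q_p$ onto a fixed plane. Its moments of order $-b$ are finite for $b<2\beta$. Summing over $i,j,p$ proves the first pivot bound.

For the second, we claim the following. If $q_1,\dots,q_n$ is a Haar basis in dimension $n$ and $0\le\gamma<\beta$, then, uniformly over unit vectors $y_p$,
$$\mathbb E\prod_{p=1}^{n-1}|q_p^{\mathrm H}y_p|^{-\gamma}\lesssim1 . \tag{10}$$
This is clear for $n=2$. For $n\ge3$, condition on $q_1$ and apply the induction hypothesis in $q_1^\perp$. The conditional expectation is at most a constant times
$$|q_1^{\mathrm H}y_1|^{-\gamma}\sum_{p=2}^{n-1}\|(I-P_{q_1})y_p\|^{-(n-2)\gamma}.$$
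Let $W$ be an $(n-2)$-dimensional subspace orthogonal to $y_1$ and $y_p$. Then
$$\|(I-P_{q_1})y_p\|=\|(I-P_{y_p})q_1\|\ge\|P_Wq_1\|.$$
By homogeneity, we may replace $q_1$ by a Gaussian vector $g$. The variables $g^{\mathrm H}y_1$ and $P_Wg$ are independent, and the required moments are finite because $\gamma<\beta$. This proves (10).

Finally, $\pi_F(p)\ge\min_i|q_p^{\mathrm H}r_i|/\|r_i\|$, where $r_i$ are the columns of $R$. Also, $\max_p\pi_F(p)$ is at least the geometric mean of $\pi_F(1),\dots,\pi_F(M-1)$. Apply (10) with $\gamma=b/(M-1)$ and sum over the choices of columns. ∎

## Appendix D: Proof of the Bounds in Theorem 3

The upper bound follows from Lemma 3(3), (5), and (1). It is the obstruction of [6], expressed for our error measure.

For the lower bounds we use an infinitesimal form of Kruskal's condition [9]. A robust version for finite perturbations is due to Bhaskara, Charikar, and Vijayaraghavan [10], but we need explicit exponents. We claim that if $2\le k_A,k_B,k_C\le d$ and $k_A+k_B+k_C=2d+2$, then
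$$\xi(\Delta A)\lesssim\frac{\|J\theta\|}{\tau_{k_A}(A)\,\tau_{k_B}(B)\,\tau_{k_C}(C)}, \tag{11}$$
and likewise for $B$ and $C$.

It suffices to treat the first column. Fix $S\subseteq\{2,\dots,d\}$ with $|S|=k_A-1$, and fix $j\in S$. Split $S\setminus\{j\}$ into sets $S_B$ and $S_C$ of sizes $d-k_B$ and $d-k_C$.

Choose a form $g$ with $g(b_1)=1$, $g(b_i)=0$ for $i\notin S_B\cup\{1\}$, and $\|g\|\le1/\tau_{k_B}(B)$. Choose $h$ in the same way for $C$. Let $f$ vanish on $a_1$ and on $a_i$ for $i\in S\setminus\{j\}$. For every $i\ne1$, at least two of $f(a_i)$, $g(b_i)$, $h(c_i)$ vanish. Hence
$$(J\theta)(f,g,h)=f(\Delta a_1).$$

Write $\Delta a_1=\sum_{i\in S\cup\{1\}}x_ia_i+y$, with $y$ orthogonal to these columns. Taking for $f$ the dual form of $a_j$ within these columns bounds $|x_j|$ by the right-hand side of (11). Taking $f=y^{\mathrm H}/\|y\|$ gives $\|y\|\le\|J\theta\|\|g\|\|h\|$. Since $\tau_{k_A}(A)\le\|A\|$, (11) follows.

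For the ML estimator, $\|J\theta\|\le\|\mathcal N\|$. Take the geometric mean of (11) over any distribution of admissible triples $(k_1,k_2,k_3)$. By Lemma 4, $\mathbb E\,\xi^q<\infty$ provided that
$$q\,\mathbb P\{k_n\ge l\}<\beta(M_n-l+1)\qquad\text{for }n=1,2,3\text{ and }l=2,\dots,d. \tag{12}$$
A fixed triple with all $k_n\le d-\lfloor(d-2)/3\rfloor$ gives $\delta_{\rm ML}\ge m_1+\lfloor(d-2)/3\rfloor$. This also settles $d=2$.

For $d\ge3$, choose mode $n$ with probability $\omega_n$ and set $k_n=d$. Give the other two modes the values $k$ and $d+2-k$, with $k$ uniform on $\{2,\dots,d\}$. Then
$$\mathbb P\{k_n\ge l\}=\omega_n+(1-\omega_n)\frac{d-l+1}{d-1}.$$
Both sides of (12) are affine in $l$, so only $l=2$ and $l=d$ need checking. These conditions read
$$q<\beta(M_n-1),\qquad \omega_n<\Omega_n:=\frac{(d-1)\beta m_n/q-1}{d-2}.$$
If $q<\beta(M_1-1)$, then all $\Omega_n$ are positive, because $M_n-1\le(d-1)m_n$. If also $q<\beta\frac{d-1}{d+1}\sum_nm_n$, then $\sum_n\Omega_n>1$. The choice $\omega_n=\Omega_n/\sum_{n'}\Omega_{n'}$ completes the proof. ∎
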